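\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Exact minimax rates for each coefficient of the time-varying Poisson INGARCH(1,1) model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the time-varying Poisson INGARCH(1,1) model a count $X_t$ has conditional mean $\lambda_t=\mu(t/T)+a(t/T)X_{t-1}+b(t/T)\lambda_{t-1}$. We determine how accurately each curve can be recovered when $\mu,a,b$ have arbitrary positive H\"older exponents $\iota_1,\iota_2,\iota_3$. The curves are assumed bounded and bounded away from zero, with $a+b$ bounded away from one. In supremum norm, $\mu$ and $b$ have their own minimax rates $(\log T/T)^{\iota_j/(2\iota_j+1)}$, however rough the other two curves are. The minimax rate for $a$ is the larger of its own rate and $T^{-(\iota_1+\iota_3)}$. One procedure attains all three rates, adaptively over any prescribed compact range of exponents. A constant $\mu$ or $b$ is always $\sqrt T$-estimable in these classes, while a constant $a$ is $\sqrt T$-estimable if and only if $\iota_1+\iota_3\ge1/2$. The estimators and the obstruction both come from partial differential equations satisfied by the likelihood.
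\end{abstract}

\section{Introduction}

Poisson autoregressions are a standard description of incidence data and other dependent counts. The stationary INGARCH model was developed by \citet{ferland} and \citet{fokianos}. To follow the COVID-19 epidemic in New York City, \citet{roy} allowed its three coefficients to change with time. They interpret the intercept $\mu$ as the overall level of spread, the lag coefficient $a$ as the effect of recent cases, and the feedback coefficient $b$ as a sign of longer lags. Each interpretation concerns a single curve. Their contraction rate, in contrast, is the slowest of the three rates attached to the curves, and it refers to a distance between laws of the data.\footnote{Their theorems use $T^{-1}$ times the squared Hellinger distance between joint laws, which never exceeds $2/T$. Their argument passes through the more informative average log-affinity. Neither is converted into an error bound for a coefficient.} They mention fitting with unequal smoothness as a direction for further work.

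We ask how well one curve can be learned when the others are rough. This decides whether transmission can be separated from an irregular background, whose misspecification is known to distort estimates of self-excitation \citep{filimonov}.

Work on locally stationary models, such as \citet{bardet}, \citet{karmakar} and \citet{kristensen}, imposes a common smoothness on the parameter curve. In models with feedback, \citet{kristensen} treat local constant fits and point out that local polynomials need a different analysis. For varying-coefficient regression, \citet{fan} gave a two-step method that recovers a smoother coefficient at its own rate when the others are still differentiable. \citet{truquet} estimated constant coefficients of a time-varying ARCH model at rate $T^{-1/2}$ when the others are Lipschitz. In independent-data problems a rough nuisance can change the rate, as for a variance function under a rough mean \citep{wang}, or for functionals that depend on two nuisance functions \citep{robins}. We know of no previous determination of the separate minimax rates in a GARCH-type model over all smoothness levels.

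We give this determination for the Poisson INGARCH(1,1) model, under uniform positivity and stability conditions of the kind used by \citet{roy}. The three curves behave differently. The intercept and the feedback coefficient can each be estimated at the usual rate for their own smoothness, and no threshold on the other exponents is needed. The lag coefficient is also unaffected by a rough intercept alone, or by a rough feedback coefficient alone. When both are rough, their joint fluctuations can imitate a change in $a$ of order $T^{-(\iota_1+\iota_3)}$. We prove that this is the only additional term in the minimax rates.

Our estimators use moment conditions that are insensitive to the nuisance parameters to an arbitrarily high order. That idea appears in \citet{waterman}, \citet{mackey}, \citet{bonhomme} and \citet{jin}. The difficulty is to show that such a moment still carries information about the target. Here derivatives of the likelihood of different orders are linearly dependent, so the invertibility condition in the projection formula of \citet{bonhomme} fails. We describe the dependencies by a system of partial differential equations. Every smooth solution of the system agrees, to any chosen order, with the mean of a bounded statistic, and we construct the solutions we need. One equation of the system also gives the lower bound. That argument uses moment matching, as in \citet{wang}. The principle that a differential equation for a density can slow estimation is familiar from mixture models \citep{ho}.

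Section~\ref{sec:model} introduces the model and its differential equations. Section~\ref{sec:est} constructs the estimators, and Section~\ref{sec:theory} states the theorems. Section~\ref{sec:disc} discusses their scope. All proofs are in Section~\ref{sec:proof}.

\section{Modeling}\label{sec:model}

\subsection{Time-varying INGARCH model for counts}

We observe $X_0,\dots,X_T$. With $\F_t=\sigma(X_0,\dots,X_t)$, the model is $X_0\sim\mathrm{Poisson}(\lambda_0)$ and
\begin{equation}\label{eq:model}
X_t\mid\F_{t-1}\sim\mathrm{Poisson}(\lambda_t),\qquad
\lambda_t=\mu(t/T)+a(t/T)X_{t-1}+b(t/T)\lambda_{t-1}.
\end{equation}
The number $\lambda_0$ and the curve $\theta=(\theta_1,\theta_2,\theta_3)=(\mu,a,b)$ are unknown. For a fixed $\rho\in(0,1/3)$, the curve takes values in
\[
\Theta=\{(\mu,a,b):\ \rho\le\mu\le1/\rho,\ a\ge\rho,\ b\ge\rho,\ a+b\le1-\rho\}.
\]

\subsection{Model properties}\label{sec:pde}

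Consider a block of $n+1$ consecutive counts, relabeled $0,\dots,n$, and give every time point its own coefficients. Write $\mu_0$ for the initial intensity. Given the past, the law of the block is
\[
p_\eta(x)=\prod_{t=0}^n\frac{e^{-\lambda_t}\lambda_t^{x_t}}{x_t!},\qquad
\lambda_0=\mu_0,\quad\lambda_t=\mu_t+a_tx_{t-1}+b_t\lambda_{t-1},
\]
where $\eta=(\mu_0,(\mu_t,a_t,b_t)_{t=1}^n)\in(0,\infty)^{3n+1}$. Put
\[
D_t=\frac{\partial}{\partial\mu_t},\qquad A_t=\frac{\partial}{\partial a_t},\qquad
B_t=\frac{\partial}{\partial b_t},\qquad U_t=D_t-b_{t+1}D_{t+1}.
\]
For fixed $x$ we have $U_t\lambda_s=\one\{s=t\}$, and hence $(1+U_t)(\lambda_tp_\eta)=(x_t+1)p_\eta$. Define differential operators recursively by
\[
\Lambda_0=\mu_0,\qquad\Xi_t=(1+U_t)\Lambda_t-1,\qquad
\Lambda_{t+1}=\mu_{t+1}+a_{t+1}\Xi_t+b_{t+1}\Lambda_t .
\]
They do not involve $x$, and by induction $\Lambda_tp_\eta=\lambda_tp_\eta$ and $\Xi_tp_\eta=x_tp_\eta$. The chain rule gives $B_tp_\eta=D_t(\lambda_{t-1}p_\eta)$ and $A_tp_\eta=D_t(x_{t-1}p_\eta)$. So for every $x$ the function $F(\eta)=p_\eta(x)$ satisfies
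\begin{equation}\label{eq:system}
B_tF=D_t\Lambda_{t-1}F,\qquad A_tF=D_t\Xi_{t-1}F,\qquad1\le t\le n.
\end{equation}
We call any smooth $F$ satisfying \eqref{eq:system} a \emph{solution}. Given the first equation, the second is equivalent to
\begin{equation}\label{eq:key}
A_tF=(1+U_{t-1})B_tF-D_tF.
\end{equation}
Thus a change in $a_t$ acts on the likelihood like a drift in $(\mu,b)$ combined with a covariance between $\mu$ and $b$.

\section{Estimation}\label{sec:est}

Fix the index $j\in\{1,2,3\}$ of the target. For vectors, $|\cdot|$ is the maximum norm.

\subsection{Block scores}

A \emph{base point} is a block parameter $\hat\eta$ with $\mu_0=\hat\lambda$ and $(\mu_t,a_t,b_t)=\hat\theta=(\hat\mu,\hat a,\hat b)$ for all $t\ge1$. For a general $\eta$, let $\omega_1,\omega_2,\omega_3$ be the ranges (maximum minus minimum) of $\mu_t,a_t,b_t$ over $1\le t\le n$. Let $(e_1,e_2,e_3)=(\mu_1,a_1,b_1)-\hat\theta$.

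\begin{proposition}\label{prop:score}
Let $k\ge2$ be an integer and let $\mathcal K$ be a compact subset of $\{(\hat\lambda,\hat\theta)\in(0,\infty)^4:\hat a+\hat b<1\}$. There are an integer $n$, a finite set $\mathcal X\subset\mathbb N_0^{n+1}$, constants $C,\delta_0>0$ and a function $f_j(x;\hat\lambda,\hat\theta)$, continuous on $\mathcal K$ and zero for $x\notin\mathcal X$, such that
\begin{equation}\label{eq:score}
|\E_\eta f_j-e_j|\le C\big(\delta|e_j|+\delta^k+\omega_j+\one\{j=2\}\,\omega_1\omega_3\big)
\end{equation}
whenever $(\hat\lambda,\hat\theta)\in\mathcal K$ and $\delta=|\eta-\hat\eta|\le\delta_0$.
\end{proposition}

Since $k$ is arbitrary, a base point with any polynomial accuracy suffices. Fix an integer $r\ge2$; the procedure will adapt to exponents in $[1/r,r]$. We apply the proposition with
\[
k=12r^2,\qquad\mathcal K=[\rho,5\rho^{-2}]\times\{\hat\theta:\operatorname{dist}(\hat\theta,\Theta)\le\rho/4\},
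\]
and set $\delta_T=T^{-1/k}$.

\subsection{Pilot estimates}

Let $\mathcal N$ be the set of powers of two in $[T^{1/(3r)},T^{1-1/(3r)}]$. Let $\mathcal I$ be the set of intervals of integers in $\{2,\dots,T-n\}$ with length in $\mathcal N$. For $I\in\mathcal I$ write $\langle\cdot\rangle$ for the average over $t\in I$. Put $\bar X=\langle X_t\rangle$, $\gamma_i=\langle X_tX_{t-i}\rangle-\bar X^2$ and
\begin{equation}\label{eq:pilot}
\tilde c=\gamma_2/\gamma_1,\qquad\tilde b=(\tilde c\gamma_0-\gamma_1)/\bar X,\qquad
\tilde a=\tilde c-\tilde b,\qquad\tilde\mu=(1-\tilde c)\bar X,
\end{equation}
where division by zero gives zero. The pilot $\tilde\theta_I$ is the point nearest to $(\tilde\mu,\tilde a,\tilde b)$ in a fixed $T^{-1}$-net $\Theta_T\subset\Theta$ of size $O(T^3)$.

For $\vartheta\in\Theta_T$ define $\hat\lambda_0(\vartheta)=\vartheta_1$ and $\hat\lambda_s(\vartheta)=\vartheta_1+\vartheta_2X_{s-1}+\vartheta_3\hat\lambda_{s-1}(\vartheta)$. For $|y-\vartheta_j|\le\delta_T$, let $\vartheta^{[y]}$ be $\vartheta$ with its $j$th coordinate replaced by $y$. Set
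\begin{align*}
\chi_s(\vartheta)&=\one\{\hat\lambda_s(\vartheta)\le5\rho^{-2},\ s\ge\log^2T\},\\
Z_s(\vartheta,y)&=\chi_s(\vartheta)\,f_j\big(X_s,\dots,X_{s+n};\hat\lambda_s(\vartheta),\vartheta^{[y]}\big).
\end{align*}

\subsection{A time-varying coefficient}\label{sec:curve}

For $I\in\mathcal I$ of length $N$, let $\phi(s)=(1,u,\dots,u^r)^\top$ with $u=(s-\min I)/N$. Let $\mathcal G_I(\vartheta)$ consist of the polynomials $g=w^\top\phi$ with $w\in T^{-1}\mathbb Z^{r+1}$ and $\max_I|g-\vartheta_j|\le\delta_T$. Define
\[
\Psi_I(\vartheta,g)=\frac1N\sum_{s\in I}\phi(s)Z_s(\vartheta,g(s)),
\]
and let $\hat g_I$ minimize $|\Psi_I(\tilde\theta_I,g)|$ over $\mathcal G_I(\tilde\theta_I)$. Only the target is fitted by a polynomial. The other two curves are replaced by constants.

We choose the window length by the method of \citet{lepski}. For $x\in[0,1]$, let $t$ be the point of $\{2,\dots,T-n\}$ nearest to $xT$. Put $\hat g_N(x)=\hat g_I(t)$, where $I\in\mathcal I$ is the leftmost interval of length $N$ containing $t$. With $\sigma_N=\sqrt{(\log T)/N}$, let $\hat N$ be the largest $N\in\mathcal N$ such that
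\[
|\hat g_N(x)-\hat g_{N'}(x)|\le4C_1\sigma_{N'}\quad\text{for all }N'\in\mathcal N,\ N'\le N.
\]
Here $C_1$ is the constant in \eqref{eq:local} below. The estimate $\hat\theta_{j,T}(x)$ is $\hat g_{\hat N}(x)$ truncated to $[0,1/\rho]$.

\subsection{A constant coefficient}\label{sec:const}

Let $N_0=\min\mathcal N$. For $N_0+2\le s\le T-n$, let $\tilde\theta^{(s)}$ be the pilot computed on $\{s-N_0,\dots,s-1\}$, and call $s$ usable if $\chi_s(\tilde\theta^{(s)})=1$. Let $s_1$ be the first usable time and $s_{i+1}$ the first usable time after $s_i+n$. For $i\le m=\lfloor T/(4n+4)\rfloor$ define
\[
Y_i=y_i+Z_{s_i}(\tilde\theta^{(s_i)},y_i).
\]
Here $y_i$ is the projection onto $[\tilde\theta_j^{(s_i)}-\delta_T,\tilde\theta_j^{(s_i)}+\delta_T]$ of the mean $\bar Y_{i-1}$ of $Y_1,\dots,Y_{i-1}$, with $\bar Y_0=0$. Let $\tau_i^2$ be the variance of $f_j$ under the base point used in block $i$. The estimator and its standard error are
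\[
\check\theta_j=\frac{\sum_{i\le m}Y_i/\tau_i}{\sum_{i\le m}1/\tau_i},\qquad
\mathrm{se}_j=\frac{\sqrt m}{\sum_{i\le m}1/\tau_i}.
\]
If fewer than $m$ blocks exist, set $\check\theta_j=0$ and $\mathrm{se}_j=T^{-1/2}$.

\section{Large-sample properties}\label{sec:theory}

For $\iota>0$ and $l=\lceil\iota\rceil-1$, let $\mathcal H(\iota,L)$ be the set of functions $g$ on $[0,1]$ whose derivatives of orders $1,\dots,l$ are bounded by $L$ and which satisfy $|g^{(l)}(x)-g^{(l)}(y)|\le L|x-y|^{\iota-l}$.

\medskip\noindent Assumptions (A): For fixed $\rho\in(0,1/3)$ and $L>0$,
\begin{itemize}
\item[(A.1)] $\lambda_0\in[\rho,1/\rho]$, and $\theta(x)\in\Theta$ for all $x\in[0,1]$.
\item[(A.2)] $\mu\in\mathcal H(\iota_1,L)$, $a\in\mathcal H(\iota_2,L)$ and $b\in\mathcal H(\iota_3,L)$.
\end{itemize}
Write $\mathcal P$ for this class. Let $\epsilon_T(\iota)=(\log T/T)^{\iota/(2\iota+1)}$, and let
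\[
\mathcal R_T(\theta_j)=\inf_{\hat g}\sup_{\mathcal P}\E\|\hat g-\theta_j\|_\infty,
\]
where the infimum is over all estimators.

\begin{theorem}\label{thm:curves}
For all $\iota_1,\iota_2,\iota_3>0$,
\[
\mathcal R_T(\mu)\asymp\epsilon_T(\iota_1),\qquad
\mathcal R_T(a)\asymp\max\big\{\epsilon_T(\iota_2),\,T^{-(\iota_1+\iota_3)}\big\},\qquad
\mathcal R_T(b)\asymp\epsilon_T(\iota_3).
\]
The estimators of Section~\ref{sec:curve}, which depend only on $\rho,L,r$, attain these rates simultaneously for all $(\iota_1,\iota_2,\iota_3)\in[1/r,r]^3$.
\end{theorem}

So $a$ has its own rate exactly when $\iota_1+\iota_3\ge\iota_2/(2\iota_2+1)$. For example, let $\iota_2=2$ and $\iota_1=1/10$. If $\iota_3\ge3/10$, then $a$ has rate $(\log T/T)^{2/5}$. If $\iota_3=1/10$, its rate is $T^{-1/5}$. In both cases the joint rate for the three curves is only $(\log T/T)^{1/12}$.

Next let $\mathcal P_j$ be the part of $\mathcal P$ in which $\theta_j$ is constant.

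\begin{theorem}\label{thm:const}
For all positive exponents of the two remaining curves, the minimax mean absolute error for $\theta_j$ over $\mathcal P_j$ has order
\[
T^{-1/2}\quad\text{for $\mu$ and for $b$},\qquad\qquad
T^{-\min(1/2,\ \iota_1+\iota_3)}\quad\text{for $a$}.
\]
If those exponents are at least $1/r$, the estimator $\check\theta_j$ attains this order. If in addition $j\ne2$ or $\iota_1+\iota_3>1/2$, then $(\check\theta_j-\theta_j)/\mathrm{se}_j$ converges in law to $N(0,1)$ uniformly over $\mathcal P_j$, and $\mathrm{se}_j\asymp T^{-1/2}$.
\end{theorem}

The extra term for $a$ comes from the following almost exact imitation.

\begin{theorem}\label{thm:mimic}
Let $\iota_1,\iota_3\in(0,1]$ and $q>0$, and let $(\mu^0,a^0,b^0)$ be interior to $\Theta$. There is $c>0$ such that, for all large $T$, there are priors $\Pi_0,\Pi_1$ on $\mathcal P_2$ with
\[
a\equiv a^0\ \text{ under }\Pi_0,\qquad a\equiv a^0+cT^{-(\iota_1+\iota_3)}\ \text{ under }\Pi_1,
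\]
whose marginal laws for $(X_0,\dots,X_T)$ are within $T^{-q}$ in total variation.
\end{theorem}

Our lower bounds hold in probability and cover randomized estimators, including a draw from a posterior. Hence no posterior can contract in supremum norm, uniformly over $\mathcal P$, at a rate of smaller order than those in Theorem~\ref{thm:curves}.

\section{Discussion}\label{sec:disc}

Under (A), the accuracy available for one coefficient is not limited by the slowest of the three rates. The only interaction between the exponents is the one expressed by \eqref{eq:key}. It affects the lag coefficient, and it vanishes once either $\mu$ or $b$ has exponent at least $1/2$.

The results concern rates. The block length and the constants grow with $r$, and we claim neither efficiency nor good behavior in short series. The proofs use the Poisson law and the lower bounds on $a$ and $b$. We have not treated higher orders, or coefficients that approach zero. It also remains open whether the posterior from a natural spline prior attains the separate rates.

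\section{Proof of Theorems}\label{sec:proof}

\subsection{General proof strategy}

We first prove Proposition~\ref{prop:score}, which concerns a block of fixed length. The upper bounds then follow from martingale inequalities, with no stationary approximation. Theorem~\ref{thm:mimic} is proved last and does not depend on the other results. Throughout, $T$ is large. Constants in the upper bounds depend only on $\rho,L,r$.

We use one moment bound repeatedly. For any coefficient sequence with values in $\Theta$, any $\lambda_0\in[\rho,1/\rho]$ and any $q\ge2$,
\begin{equation}\label{eq:mom}
\sup_t\big(\|X_t\|_q+\|\lambda_t\|_q\big)\le C_q.
\end{equation}
Indeed, the Poisson central moments give $\|X_t-\lambda_t\|_q\le C_q(1+\|\lambda_t\|_q^{1/2})$. Hence $\|\lambda_{t+1}\|_q\le\rho^{-1}+(1-\rho)\|\lambda_t\|_q+C_q(1+\|\lambda_t\|_q^{1/2})$, and this recursion stays bounded.

\subsection{Proof of Proposition \ref{prop:score}}

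\subsubsection{From solutions to statistics}

Summing successively over $x_n,\dots,x_0$ gives
\begin{equation}\label{eq:pgf}
G_z(\eta):=\sum_xp_\eta(x)\prod_{t=0}^nz_t^{x_t}=\exp\Big(\sum_{t=0}^n\mu_tv_t\Big),
\end{equation}
where $v_n=z_n-1$ and $v_t=z_te^{a_{t+1}v_{t+1}}-1+b_{t+1}v_{t+1}$. The same summation with absolute values shows that the series converges locally uniformly in complex $\eta$. It can therefore be differentiated termwise, and $G_z$ is a solution. For fixed $\eta$, the map $z\mapsto v$ is a bijection of $\R^{n+1}$ that does not involve the $\mu_t$.

Fix a base point $\hat\eta$. In the variables $v_0,\dots,v_n$ define
\[
u_t=v_t-\hat bv_{t+1},\qquad H_t=\prod_{s=0}^{t-1}u_s,\qquad P_0=v_0,\qquad P_t=v_tH_{t-1}\quad(t\ge1),
\]
with $H_0=1$. Give $D_t$, $B_t$ and $A_t$ the \emph{weights} $1$, $t$ and $t+1$, and let weights add under products. The \emph{leading form} of a polynomial is its homogeneous part of highest degree. We write $D^\alpha=D_0^{\alpha_0}\cdots D_n^{\alpha_n}$ and $\|\alpha\|=\sum_t\alpha_t$.

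\begin{lemma}\label{lem:symbol}
\begin{itemize}
\item[(i)] For every product $Q$ of the $D_t,A_t,B_t$ there is an operator $Q^\flat=\sum_\alpha c_\alpha(\eta)D^\alpha$, with polynomial coefficients and order at most the weight of $Q$, such that $QF=Q^\flat F$ for all solutions $F$.
\item[(ii)] For every constant-coefficient operator $Q$ there is a unique polynomial $S[Q](v)$ such that $QF(\hat\eta)=S[Q](D_0,\dots,D_n)F(\hat\eta)$ for all solutions $F$. It is linear in $Q$ and continuous in $\hat\eta$.
\item[(iii)] If $Q$ is a product of factors $D_t$ and $B_t$, the leading form of $S[Q]$ is the product of the corresponding factors $v_t$ and $\hat\lambda\hat a^{t-1}P_t$.
\end{itemize}
\end{lemma}

\begin{proof}
The operators $\Lambda_t$ and $\Xi_t$ differentiate only in $\mu_0,\dots,\mu_n$, and have orders $t$ and $t+1$. At $\hat\eta$ the principal symbol of $\Lambda_t$ is $\hat\lambda\hat a^tH_t$. Suppose $Q^\flat$ has been found. Then $D_tQF=D_tQ^\flat F$, and by \eqref{eq:system}
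\[
B_tQF=\sum_\alpha(B_tc_\alpha)D^\alpha F+Q^\flat D_t\Lambda_{t-1}F.
\]
The same holds for $A_t$ with $\Xi_{t-1}$. This proves (i). The sum over $\alpha$ has lower order than the last term, and principal symbols multiply under composition. Setting $S[Q]=\sum_\alpha c_\alpha(\hat\eta)v^\alpha$ and extending linearly gives (iii) and existence in (ii). Uniqueness holds because \eqref{eq:pgf} forces $S[Q](v)=QG_z(\hat\eta)/G_z(\hat\eta)$ for every $v$.
\end{proof}

\begin{lemma}\label{lem:realize}
Let $\ell$ be a linear functional on the polynomials in $v$ of degree at most $d$, depending continuously on $(\hat\lambda,\hat\theta)\in\mathcal K$. There is a function $f$, supported on a fixed finite set and continuous on $\mathcal K$, such that $F(\eta)=\E_\eta f$ satisfies $QF(\hat\eta)=\ell(S[Q])$ whenever $\deg S[Q]\le d$.
\end{lemma}

\begin{proof}
The functions $x\mapsto D^\alpha p_{\hat\eta}(x)$, $\|\alpha\|\le d$, are linearly independent, since their generating functions are $v^\alpha G_z(\hat\eta)$. So the matrix $M=(D^\alpha p_{\hat\eta}(x))_{\|\alpha\|\le d,\,x\in\mathcal X}$ has full row rank for some finite $\mathcal X$. Full row rank persists nearby and when $\mathcal X$ is enlarged, so by compactness one $\mathcal X$ serves all of $\mathcal K$. Take $f=M^\top(MM^\top)^{-1}(\ell(v^\alpha))_\alpha$. Then $D^\alpha F(\hat\eta)=\ell(v^\alpha)$. Since $F$ is a solution, Lemma~\ref{lem:symbol}(ii) completes the proof.
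\end{proof}

In particular, let $F$ be a solution that depends smoothly on the base point. Take $\ell(v^\alpha)=D^\alpha F(\hat\eta)$ and $d=k(n+1)$. Then $\E_\eta f$ and $F$ have the same derivatives of order at most $k$ at $\hat\eta$, in all coordinates of $\eta$. Hence
\begin{equation}\label{eq:match}
\E_\eta f=F(\eta)+O(\delta^k)\quad\text{uniformly on }\mathcal K.
\end{equation}
For $j=1$ and $j=3$ it therefore suffices to exhibit a solution that satisfies the bound in \eqref{eq:score}.

\subsubsection{The intercept}

Take $n=2$. Put $\nu=\mu_1+b_1\mu_0$, $\xi=(y-\nu)/a_1$ and $y_*=(\hat\mu-\mu_2)/b_2$, and define
\[
g(y)=a_1^{-1}e^{-\mu_0-y}\mu_0^{\xi},\qquad F(\eta)=\int_{y_*}^0g(y)\,dy.
\]
We check that $F$ is a solution. We have $\Xi_0=\mu_0(1+U_0)$, $\Lambda_1=\nu+a_1\Xi_0$ and $U_0\nu=0$. For fixed $y$ it follows that $\Xi_0g=\xi g$ and $\Lambda_1g=yg$. Moreover
\[
B_1g=\mu_0D_1g,\qquad A_1g=-a_1^{-1}(1+\xi\log\mu_0)\,g=D_1(\xi g).
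\]
None of these operators acts on $y_*$, so $F$ satisfies \eqref{eq:system} for $t=1$. For $t=2$,
\[
D_2F=\frac{g(y_*)}{b_2},\qquad
B_2F=\frac{y_*g(y_*)}{b_2}=D_2\int_{y_*}^0yg(y)\,dy=D_2\Lambda_1F.
\]
Also $U_1y_*=U_1\nu=1$, so $U_1\{g(y_*)\}=-g(y_*)$ and $(1+U_1)B_2F=D_2F$. Since $A_2F=0$, this is \eqref{eq:key}.

Now $F=(\mu_2-\hat\mu)\Gamma(\eta)$, where $\Gamma=b_2^{-1}\int_0^1g(sy_*)\,ds$ is smooth and positive. Thus $F/\Gamma(\hat\eta)=e_1(1+O(\delta))+O(\omega_1)$, as required.

\subsubsection{The feedback coefficient}

Take $n=2k-1$, and for $0\le i<k$ put
\[
\zeta_i=e^{-\hat\mu/\hat b}\,\one\{X_{2i}=0\}\,(1+1/\hat b)^{X_{2i+1}}-1,\qquad
F(\eta)=\E_\eta\prod_{i<k}\zeta_i.
\]
This $F$ is a finite linear combination of the $G_z$, hence a solution. The Poisson generating function gives
\begin{equation}\label{eq:zeta}
\E_\eta(\zeta_i\mid\F_{2i-1})
=\exp\Big\{\frac{\mu_{2i+1}-\hat\mu+(b_{2i+1}-\hat b)\lambda_{2i}}{\hat b}\Big\}-1.
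\end{equation}
If all $b_t$ equal $\hat b$, these conditional means are nonrandom and of size $O(\delta)$. In that case $F=O(\delta^k)$.

Let $\bar B=\sum_tB_t$. Apply \eqref{eq:zeta} to the last factor and differentiate. Since \eqref{eq:zeta} vanishes identically at $\hat\eta$,
\[
\bar BF(\hat\eta)=\hat b^{-1}\,\E_{\hat\eta}\Big(\lambda_{2k-2}\prod_{i<k-1}\zeta_i\Big).
\]
At $\hat\eta$, the variable $1+\zeta_i$ is the conditional density of the law under which $X_{2i}=0$ and $X_{2i+1}$ is Poisson with mean $(1+1/\hat b)(\hat\mu+\hat b\lambda_{2i})$. With $\kappa=\hat a(1-\hat a-\hat b)>0$, this yields
\begin{align*}
\E_{\hat\eta}(\zeta_i\lambda_{2i+2}\mid\F_{2i-1})
&=(\hat a+\hat b+\hat a/\hat b)(\hat\mu+\hat b\lambda_{2i})
-(\hat a+\hat b)\{\hat\mu+(\hat a+\hat b)\lambda_{2i}\}\\
&=\hat a\hat\mu/\hat b+\kappa\lambda_{2i}.
\end{align*}
Iterating, and using that each $\zeta_i$ has conditional mean zero, we get
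\[
\bar BF(\hat\eta)=\hat b^{-1}\kappa^{k-2}(\hat a\hat\mu/\hat b+\kappa\hat\lambda)>0.
\]
Given $\eta$, first replace every $b_t$ by $b_1$, which changes $F$ by $O(\omega_3)$. Then move the common value to $\hat b$. This gives $F/\bar BF(\hat\eta)=e_3(1+O(\delta))+O(\omega_3+\delta^k)$, as required.

\subsubsection{The lag coefficient}

By \eqref{eq:key}, no informative score for $a$ can be insensitive to $\mu$ and $b$ jointly to second order. We construct one that is insensitive to high order whenever either of them is constant on the block. We need an algebraic fact.

\begin{lemma}\label{lem:norel}
Let $l=2k+4$ and $V_l=v_1+\dots+v_l$. The polynomials $P_0,\dots,P_l$ are algebraically independent. No nonzero polynomial $R$ of degree at most $k$ satisfies $R(P_0,\dots,P_l,V_l)\equiv0$.
\end{lemma}

\begin{proof}
We have $H_0=1$, $H_1=P_0-\hat bP_1$ and
\begin{equation}\label{eq:rec}
H_t=\frac{P_{t-1}H_{t-1}}{H_{t-2}}-\hat bP_t\quad(t\ge2),\qquad v_t=\frac{P_t}{H_{t-1}}\quad(t\ge1).
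\end{equation}
So the fields $\R(v_0,\dots,v_t)$ and $\R(P_0,\dots,P_t)$ coincide, which proves the first claim. From now on regard the $P_t$ as independent variables.

Suppose $\sum_{i\le J}R_i(P)V_l^i=0$ with $R_J\ne0$ and $\deg R_J\le k$. Necessarily $J\ge1$. Then $R_JV_l$ is integral over $\R[P_0,\dots,P_l]$. This ring is integrally closed, so $R_JV_l$ is a polynomial. Now $V_l=V_{l-1}+P_l/H_{l-1}$, where $V_{l-1}$ and $H_{l-1}$ do not involve $P_l$. Let $R_*\ne0$ be the leading coefficient of $R_J$ as a polynomial in $P_l$. The leading coefficient of $R_JV_l$ is $R_*/H_{l-1}$, which must be a polynomial. Hence the numerator of $H_{l-1}$ in lowest terms divides $R_*$ and has degree at most $k$.

Consider points at which the odd-indexed $P_t$ vanish and the even-indexed ones do not. By induction in \eqref{eq:rec}, every $H_t$ is regular and nonzero there, with
\[
H_1=P_0,\qquad H_{2i}=-\hat bP_{2i},\qquad H_{2i+1}=-\hat bP_{2i}^2/H_{2i-1}\quad(i\ge1).
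\]
In particular the reduced denominator of $H_{2i+1}$ does not vanish at these points. So its reduced numerator restricts to a nonzero polynomial divisible by $P_{2i}^2P_{2i-4}^2\cdots$, the product running over positive indices. This product has degree at least $i$. Since $l-1=2(k+1)+1$, the numerator of $H_{l-1}$ has degree at least $k+1$, a contradiction.
\end{proof}

Take $n=2k+5$. Let $\bar D,\bar A,\bar B$ be the sums of $D_t,A_t,B_t$ over $1\le t\le n$, and let $V=v_1+\dots+v_n$. Give $\bar D$ weight one. Let $\mathcal Q$ consist of the operators
\begin{itemize}
\item[(I)] $\bar B^iD^\alpha$, with $0\le i\le k$ and $\|\alpha\|\le k$;
\item[(II)] $\bar B^iQ'$, with $0\le i\le k$, where $Q'$ is a monomial of degree at most $k$ in $D_0,\bar D,B_1,\dots,B_{n-1}$ whose weight exceeds $k$.
\end{itemize}
If such a monomial $Q'$ has weight at most $k$, then $S[\bar B^iQ']$ lies in the span of the $S[Q]$ with $Q$ of type (I). This follows from Lemma~\ref{lem:symbol}(i) by applying Leibniz's rule to $\bar B^iQ'^{\,\flat}F$.

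\begin{lemma}\label{lem:indep}
At every base point, the polynomials $S[Q]$, $Q\in\mathcal Q$, and $S[\bar A]$ are linearly independent.
\end{lemma}

\begin{proof}
Put $\hat U_t=D_t-\hat bD_{t+1}$. We may replace $\bar A$ by $A'=\bar A-(1+\hat U_{n-1})\bar B+\bar D$, since the difference is a combination of operators of type (I). By \eqref{eq:key},
\[
S[A']=\sum_{t=1}^{n-1}S\big[(\hat U_{t-1}-\hat U_{n-1})B_t\big].
\]
Its leading form is a nonzero multiple of
\[
W=(u_{n-2}-u_{n-1})P_{n-1}=\{v_{n-2}-(1+\hat b)v_{n-1}+\hat bv_n\}P_{n-1},
\]
which has degree $n$. In the leading forms of the other polynomials, $\bar D$ contributes the factor $V$, and $\bar B$ contributes a nonzero multiple of $P_n$. It suffices to show that all these leading forms are linearly independent. A relation between those of a common degree $d$ reads
\begin{equation}\label{eq:relation}
\sum_iP_n^i\,\Phi_i=cW.
\end{equation}
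Here $c=0$ unless $d=n$. If $0\le d-in\le k$, then $\Phi_i$ is a form of degree $d-in$ in $v$. If $d-in>k$, then $\Phi_i=R_i(P_0,\dots,P_{n-1},V)$, where $\deg R_i\le k$ and every monomial of $R_i$ has degree $d-in$ in $v$.

Suppose first that $c=0$, and take the least $i$ for which $\Phi_i$ has a nonzero coefficient. If $d-in\le k$, no larger $i$ occurs because $n>k$, and \eqref{eq:relation} is impossible. Otherwise divide by $P_n^i$ and set $v_n=0$. This gives $R_i(P_0,\dots,P_{n-1},V_{n-1})\equiv0$, contradicting Lemma~\ref{lem:norel}.

Suppose next that $c\ne0$. Then $W=c'P_n+R(P_0,\dots,P_{n-1},V)$, where every monomial of $R$ has degree $n$ in $v$. Of the arguments of $R$, only $V$ involves $v_n$, and $W-c'P_n$ is affine in $v_n$. Hence $R=R'+R''V$, where $R'$ and $R''$ are polynomials in $P_0,\dots,P_{n-1}$ whose monomials have degrees $n$ and $n-1$ in $v$. Comparing coefficients of $v_n$ gives
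\[
\hat bP_{n-1}=c'H_{n-1}+R''.
\]
Among $P_0,\dots,P_{n-1}$, only $P_{n-2}$ and $P_{n-1}$ involve $v_{n-2}$, and both are affine in it. A monomial of $R''$ has at most one such factor, since $2(n-2)>n-1$. But $H_{n-1}$ is quadratic in $v_{n-2}$. So $c'=0$ and $R''=\hat bP_{n-1}$.

It follows that $R'=W-\hat bVP_{n-1}$, in which $v_{n-1}^2$ has the nonzero coefficient $-(1+2\hat b)H_{n-2}$. However, $R'$ involves $v_{n-1}$ only through $P_{n-1}$, and $2(n-1)>n$, so $R'$ is affine in $v_{n-1}$. This contradiction proves the lemma.
\end{proof}

By Lemma~\ref{lem:indep} there is a functional $\ell$ with $\ell(S[\bar A])=1$ and $\ell(S[Q])=0$ for all $Q\in\mathcal Q$. The linear system has full row rank at every base point, so its minimum-norm solution is continuous on $\mathcal K$. Let $f_2$ be given by Lemma~\ref{lem:realize}, and write $F(\eta)=\E_\eta f_2$. Then $\bar AF(\hat\eta)=1$. All derivatives of $F$ of order at most $k$ vanish at $\hat\eta$ along each of the affine spaces
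\[
\{a_t\equiv\hat a,\ b_1=\dots=b_n\},\qquad\{a_t\equiv\hat a,\ \mu_1=\dots=\mu_n\}.
\]
Indeed, the directions of the first are spanned by $D_0,\dots,D_n,\bar B$, and those of the second by $D_0,\bar D,B_1,\dots,B_{n-1},\bar B$. Thus $F=O(\delta^k)$ on both.

Given $\eta$, replace every $a_t$ by $a_1$ and then move the common value to $\hat a$. This gives
\[
F(\eta)=e_2(1+O(\delta))+O(\omega_2)+F_0(\mu,b),
\]
where $F_0$ is $F$ at $a_t\equiv\hat a$, with $\mu_0$ held fixed, as a function of $(\mu_t)_{t\ge1}$ and $(b_t)_{t\ge1}$. Let $\mu^\circ,b^\circ$ be the constant sequences with values $\mu_1,b_1$. Since second derivatives are bounded,
\[
F_0(\mu,b)=F_0(\mu,b^\circ)+F_0(\mu^\circ,b)-F_0(\mu^\circ,b^\circ)+O(\omega_1\omega_3)=O(\delta^k+\omega_1\omega_3).
\]
This proves \eqref{eq:score} for $j=2$. \qed

\subsection{Proof of Theorem \ref{thm:curves}}

Any triple of exponents lies in $[1/r,r]^3$ for some $r\ge2$, so we assume this for the upper bounds.

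\subsubsection{Accuracy of the pilot}

\begin{lemma}\label{lem:pilot}
With probability $1-O(T^{-1})$, we have $\max_{t\le T}\max(X_t,\lambda_t)\le\delta_T^{-1}$ and, for all $I\in\mathcal I$,
\[
\max_{t\in I}|\tilde\theta_I-\theta(t/T)|\le\delta_T^3,\qquad\langle\lambda_t\rangle\le2\rho^{-2}.
\]
\end{lemma}

\begin{proof}
For $N\in\mathcal N$, both $N^{-1/2}$ and $(N/T)^{1/r}$ are at most $\delta_T^4$. Write $\approx$ when a difference has $L^q$ norm $O(\delta_T^4)$ for every $q$, uniformly in $I$. By \eqref{eq:mom} and Burkholder's inequality, averages of martingale differences with bounded moments are $\approx0$. Shifting the time index by one costs $O(1/N)$. Replacing the curves by their values $(\mu,a,b)$ at a point of $I$ costs $O((N/T)^{1/r})$. With $c=a+b$, conditioning in \eqref{eq:model} gives
\begin{gather*}
\bar X\approx\langle\lambda_t\rangle\approx\mu+c\bar X,\qquad
\langle\lambda_tX_t\rangle\approx\langle\lambda_t^2\rangle\approx\langle X_t^2\rangle-\bar X,\\
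\langle X_tX_{t-1}\rangle\approx\mu\bar X+a\langle X_t^2\rangle+b\langle\lambda_tX_t\rangle,\qquad
\langle X_tX_{t-2}\rangle\approx\mu\bar X+c\langle X_tX_{t-1}\rangle.
\end{gather*}
Therefore $\gamma_2\approx c\gamma_1$ and
\[
\gamma_1\approx c\gamma_0-b\bar X\approx c\big(\langle\lambda_t^2\rangle-\langle\lambda_t\rangle^2\big)+a\langle\lambda_t\rangle\ge\rho^2.
\]
Apply Markov's inequality with large $q$ and a union bound. With probability $1-O(T^{-1})$, all these differences are at most $\delta_T^{3.9}$, and all $X_t,\lambda_t$ are at most $\delta_T^{-0.1}$. The denominators in \eqref{eq:pilot} are then bounded away from zero, and the four estimates have error $O(\delta_T^{3.7})$. Passing to the net preserves this order. Finally $\langle\lambda_t\rangle\approx\mu/(1-c)\le\rho^{-2}$.
\end{proof}

Suppose $|\vartheta-\theta(s/T)|\le2\delta_T^3$, $s\ge\log^2T$, and $X_t,\lambda_t\le\delta_T^{-1}$ for $t<s$. Subtracting the two recursions gives
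\[
|\hat\lambda_s(\vartheta)-\lambda_s|
\le C\delta_T^{-1}\sum_{i\ge0}(1-\rho)^i\{\delta_T^3+(i/T)^{1/r}\}+C(1-\rho)^s\le\delta_T.
\]
Given $\F_{s-1}$, the block starting at $s$ has law $p_\eta$ with $\mu_0=\lambda_s$. This $\eta$ is within $2\delta_T$ of the base point used in $Z_s(\vartheta,y)$, and $\omega_i=O(T^{-\min(\iota_i,1)})$. As $\delta_T^k=T^{-1}$, Proposition~\ref{prop:score} yields
\begin{equation}\label{eq:cond}
\E\{Z_s(\vartheta,y)\mid\F_{s-1}\}
=\chi_s(\vartheta)\big[\{\theta_j(s/T)-y\}(1+O(\delta_T))+O(\beta_j)\big],
\end{equation}
where
\[
\beta_j=T^{-\min(\iota_j,1)}+\one\{j=2\}\,T^{-\min(\iota_1+\iota_3,1)}.
\]

\subsubsection{Upper bounds}

For nonrandom $I,\vartheta,g$, let $\bar\Psi_I(\vartheta,g)$ be $\Psi_I(\vartheta,g)$ with each $Z_s$ replaced by its conditional mean given $\F_{s-1}$. Within each residue class of $s$ modulo $n+1$, the centered terms are bounded martingale differences. There are only polynomially many triples $(I,\vartheta,g)$. By Azuma's inequality and a union bound, with probability $1-O(T^{-1})$,
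\[
|\Psi_I(\vartheta,g)-\bar\Psi_I(\vartheta,g)|\le C\sigma_N\quad\text{for all of them.}
\]
Work on this event and that of Lemma~\ref{lem:pilot}, and take $\vartheta=\tilde\theta_I$. At least half of the $s\in I$ have $\lambda_s\le4\rho^{-2}$, so at least $N/3$ have $\chi_s=1$.

For $|w|=1$ and small $c_1=c_1(r)>0$, the set of $u\in[0,1]$ with $|\sum_iw_iu^i|\le c_1$ has measure at most $1/12$, by the Remez inequality. It is a union of at most $r+1$ intervals, so it contains at most $N/6$ design points. Hence, for some $c_2>0$ and every $w$,
\begin{equation}\label{eq:design}
\frac1N\sum_{s\in I}\chi_s\{w^\top\phi(s)\}^2\ge c_2|w|^2.
\end{equation}

Put $h_N=(N/T)^{\iota_j}+\beta_j$. Rounding a Taylor polynomial of $\theta_j$ gives $g^*\in\mathcal G_I(\tilde\theta_I)$ with $\max_{s\in I}|g^*(s)-\theta_j(s/T)|\le Ch_N$. By \eqref{eq:cond} and the definition of $\hat g_I$,
\[
|\bar\Psi_I(\tilde\theta_I,\hat g_I)|\le|\bar\Psi_I(\tilde\theta_I,g^*)|+C\sigma_N\le C(h_N+\sigma_N).
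\]
Write $g^*-\hat g_I=w^\top\phi$. By \eqref{eq:cond} and \eqref{eq:design},
\[
w^\top\bar\Psi_I(\tilde\theta_I,\hat g_I)\ge\tfrac12c_2|w|^2-C|w|h_N.
\]
The last two displays give $|w|\le C(h_N+\sigma_N)$. Moving from $x$ to the nearest admissible time costs $O(\beta_j)$. So for a constant $C_1=C_1(\rho,L,r)$,
\begin{equation}\label{eq:local}
\|\hat g_N-\theta_j\|_\infty\le C_1(h_N+\sigma_N)\quad\text{for all }N\in\mathcal N.
\end{equation}

The sequence $h_N$ increases and $\sigma_N$ decreases. At $N=\min\mathcal N$ we have $h_N\le\sigma_N$. At $N=\max\mathcal N$ we have $h_N\ge cT^{-1/3}>\sigma_N$. Let $N^*$ be the largest $N\in\mathcal N$ with $h_N\le\sigma_N$. By \eqref{eq:local}, $\hat N\ge N^*$ at every $x$, and hence $\|\hat\theta_{j,T}-\theta_j\|_\infty\le6C_1\sigma_{N^*}$.

Since $\sigma_{2N^*}<h_{2N^*}$, either $\sigma_{2N^*}\le2\beta_j$ or $\sigma_{2N^*}\le2(2N^*/T)^{\iota_j}$. The second case implies $\sigma_{2N^*}\le C\epsilon_T(\iota_j)$. In both cases
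\[
\sigma_{N^*}\le C\{\epsilon_T(\iota_j)+\beta_j\}
\le C\big\{\epsilon_T(\iota_j)+\one\{j=2\}T^{-(\iota_1+\iota_3)}\big\}.
\]
The exceptional event adds $O(T^{-1})$ to the risk, because the estimator is bounded.

\subsubsection{Lower bounds}

Take two curves $\theta,\theta'$ with the same $\lambda_0$, and compute $\lambda_t,\lambda_t'$ along the same path. The Kullback--Leibler divergence between $\mathrm{Poisson}(\lambda)$ and $\mathrm{Poisson}(\lambda')$ is at most $(\lambda-\lambda')^2/\lambda'$. By \eqref{eq:mom},
\[
\|\lambda_t-\lambda_t'\|_2\le C\sum_{s=1}^t(1-\rho)^{t-s}|\theta(s/T)-\theta'(s/T)|.
\]
The chain rule and Young's convolution inequality give
\begin{equation}\label{eq:KL}
\mathrm{KL}(\theta,\theta')\le C\sum_{t=1}^T|\theta(t/T)-\theta'(t/T)|^2.
\end{equation}

Start from a constant curve interior to $\Theta$, and let $h=(\log T/T)^{1/(2\iota_j+1)}$. Add to its $j$th coordinate one of $M=\lfloor1/h\rfloor$ disjoint smooth bumps of width $h$ and height $ch^{\iota_j}$. For small $c$ these curves lie in $\mathcal P$. They are separated from each other and from the constant curve by $c\epsilon_T(\iota_j)$. By \eqref{eq:KL}, their divergences from the constant curve are at most $Cc^2\log T\le(\log M)/10$. By Fano's method \citep[Theorem 2.5]{tsybakov}, every estimator errs by half the separation, with probability bounded away from zero, under one of these curves. This gives the bound $\epsilon_T(\iota_j)$.

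If $\iota_1+\iota_3\ge1/2$, the term $T^{-(\iota_1+\iota_3)}$ is smaller than $\epsilon_T(\iota_2)$. Otherwise apply Theorem~\ref{thm:mimic} with $q=1$. Every test between its two mixtures has error probabilities summing to at least $1-T^{-1}$. So under one of them any estimator of $a$ errs by at least $cT^{-(\iota_1+\iota_3)}/2$ with probability at least $(1-T^{-1})/2$. \qed

\subsection{Proof of Theorem \ref{thm:const}}

A constant shift of size $cT^{-1/2}$ in \eqref{eq:KL} gives the lower bound $T^{-1/2}$ by the two-point method. The additional lower bound for $a$ follows from Theorem~\ref{thm:mimic} as above.

For the upper bound we may take $\iota_j=r$, because $\theta_j$ is constant. By \eqref{eq:score}, $\E_{\hat\eta}f_j=0$. Applying \eqref{eq:score} after a small fixed shift of the target shows that $\max_x|f_j|$ is bounded away from zero. Since $p_{\hat\eta}$ is bounded below on $\mathcal X$, the $\tau_i$ lie in a fixed compact subset of $(0,\infty)$. Hence $\mathrm{se}_j\asymp T^{-1/2}$.

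On the event of Lemma~\ref{lem:pilot}, at least $T/4$ times are usable, so $m$ blocks exist. The conditions leading to \eqref{eq:cond} then hold at every $s_i$, with $\vartheta=\tilde\theta^{(s_i)}$. The event $\{s_i=s\}$, these conditions, $y_i$ and $\tau_i$ are all determined before the block begins. From the first $i$ at which $s_i$ does not exist or the conditions fail, replace $Y_i$ by $\theta_j$ plus independent random signs, and $\tau_i$ by one. This alters the estimator with probability $O(T^{-1})$.

Before any such replacement, the interval onto which we project contains $\theta_j$, so $|y_i-\theta_j|\le|\bar Y_{i-1}-\theta_j|$. By \eqref{eq:cond}, the modified sequence satisfies
\[
Y_i-\theta_j=\xi_i+d_i,\qquad|d_i|\le C\big(\delta_T|\bar Y_{i-1}-\theta_j|+\beta_j\big),
\]
where the $\xi_i$ are bounded martingale differences. Their conditional variances are $\tau_i^2(1+O(\delta_T))$, because each block parameter is within $2\delta_T$ of its base point. With $E_i=\|\bar Y_i-\theta_j\|_2$ we get
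\[
E_i\le Ci^{-1/2}+C\beta_j+\frac{C\delta_T}{i}\sum_{l=0}^{i-1}E_l.
\]
As $\delta_T\to0$ and $E_0$ is bounded, induction gives $E_i\le C'(i^{-1/2}+\beta_j)$. Therefore $\sum_{i\le m}\|d_i\|_2\le C(\delta_T\sqrt m+m\beta_j)$, and
\[
\frac{\check\theta_j-\theta_j}{\mathrm{se}_j}
=\frac1{\sqrt m}\sum_{i\le m}\frac{\xi_i}{\tau_i}+O_{L^2}\big(\delta_T+\sqrt T\beta_j\big).
\]
The risk is thus $O(T^{-1/2}+\beta_j)$, which is the stated order. If $j\ne2$ or $\iota_1+\iota_3>1/2$, the remainder tends to zero. The summands $\xi_i/\tau_i$ are bounded and have conditional variance $1+O(\delta_T)$. The martingale central limit theorem applies along every sequence of parameters in $\mathcal P_j$, which gives uniform convergence. \qed

\subsection{Proof of Theorem \ref{thm:mimic}}

Use the notation of Section~\ref{sec:pde} with $n=T$, so that $p_\eta$ is the law of the whole sample. Here $\|\cdot\|_1$ is the $\ell^1$ norm over sample paths. Put $\delta_1=c_0T^{-\iota_1}$, $\delta_3=c_0T^{-\iota_3}$ and $\delta=\max(\delta_1,\delta_3)$. We consider
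\[
|\mu_t-\mu^0|\le\delta_1,\qquad|b_t-b^0|\le\delta_3,\qquad|a_t-a^0|\le\delta_1\delta_3,
\]
where the first condition includes $\mu_0=\lambda_0$. For small $c_0$ all coefficients lie in $\Theta$. The piecewise linear interpolants of $(\mu_t)$ and $(b_t)$, with $b(0)=b^0$, then lie in $\mathcal H(\iota_1,L)$ and $\mathcal H(\iota_3,L)$.

\subsubsection{Derivatives of the likelihood}

Fix $t\ge1$, and consider derivatives of positive order in $(\mu_{t-1},\mu_t,a_t,b_t)$. Those of $\lambda_s$ vanish for $s<t-1$, and are otherwise bounded by $C(1-\rho)^{s-t}(1+X_{t-1}+\lambda_{t-1})$. Since $\lambda_s\ge\rho$, a derivative of order $l$ of $\log p_\eta$ is bounded by
\[
C_l(1+X_{t-1}+\lambda_{t-1})^l\sum_{s\ge t-1}(1-\rho)^{s-t}(1+X_s).
\]
By \eqref{eq:mom} this has bounded moments of all orders. For any such derivative $Q$, the ratio $Qp_\eta/p_\eta$ is a polynomial in derivatives of $\log p_\eta$. Hence
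\begin{equation}\label{eq:L1}
\|Qp_\eta\|_1\le C_Q\quad\text{uniformly in }T,t,\eta.
\end{equation}

\subsubsection{Changing one coefficient}

Hold all other coordinates fixed. Write $\mu_{t-1}=\mu^0+\delta_1y_1$, $\mu_t=\mu^0+\delta_1y_2$ and $b_t=b^0+\delta_3y_3$ with $y\in[-1,1]^3$, and denote the likelihood by $p(a_t,y)$. With $\partial_i=\partial/\partial y_i$, equation \eqref{eq:key} becomes
\[
\delta_1\delta_3A_tp=\mathcal Lp,\qquad
\mathcal L=\{\partial_1-(b^0+\delta_3y_3)\partial_2\}\partial_3+\delta_1\partial_3-\delta_3\partial_2.
\]
The operator $\mathcal L$ does not involve $a_t$, has bounded coefficients, and strictly lowers the degree of a polynomial.

Fix an integer $J$ and let $\pi$ be the uniform law on the cube. On polynomials of degree at most $J$, consider the functional $g\mapsto\int e^{-\varepsilon\mathcal L}g\,d\pi$. It equals $\int gh_\varepsilon\,d\pi$ for a polynomial $h_\varepsilon$ of degree at most $J$. Since the space is finite dimensional, $\|h_\varepsilon-1\|_\infty\le C_J|\varepsilon|$ for $|\varepsilon|\le1$. Also $\int h_\varepsilon\,d\pi=1$. So there is $\varepsilon_0\in(0,1]$, independent of $T$, such that $\pi_\varepsilon=h_\varepsilon\pi$ is a probability measure for $|\varepsilon|\le\varepsilon_0$.

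We claim that, when both values of $a_t$ below are in the allowed range,
\begin{equation}\label{eq:swap}
\Big\|\int p(a_t+\varepsilon\delta_1\delta_3,y)\,d\pi_\varepsilon(y)-\int p(a_t,y)\,d\pi(y)\Big\|_1\le C_J\delta^{J+1}.
\end{equation}
Taylor's formula in $a_t$ and \eqref{eq:L1} give
\[
p(a_t+\varepsilon\delta_1\delta_3,y)=\sum_{i=0}^J\frac{(\varepsilon\mathcal L)^i}{i!}\,p(a_t,y)+O(\delta^{J+1})\quad\text{in }\ell^1.
\]
Let $g$ be the $\ell^1$-valued Taylor polynomial of degree $J$ of $p(a_t,\cdot)$ at $y=0$. Each derivative in $y$ brings a factor of at most $\delta$. By \eqref{eq:L1}, $p-g$ and its $y$-derivatives of order at most $2J$ are $O(\delta^{J+1})$ on the cube. The sum above is therefore $e^{\varepsilon\mathcal L}g+O(\delta^{J+1})$. By construction $\int e^{\varepsilon\mathcal L}g\,d\pi_\varepsilon=\int g\,d\pi$, which proves \eqref{eq:swap}.

\subsubsection{Changing all coefficients}

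Let $\Delta=\varepsilon_0\delta_1\delta_3$. Define an intermediate mixture in which all $\mu_t$ and $b_t$ are independent and uniform on their ranges, with $a_t=a^0$ for even $t$ and $a_t=a^0+\Delta$ for odd $t$.

The triples $(\mu_{t-1},\mu_t,b_t)$ with $t$ even are disjoint. Taking these $t$ one at a time, raise $a_t$ by $\Delta$ and change the law of the triple from $\pi$ to $\pi_{\varepsilon_0}$. By \eqref{eq:swap}, applied conditionally on the other coordinates, each step moves the marginal law of the data by at most $C_J\delta^{J+1}$. The result is a prior $\Pi_1$ with $a\equiv a^0+\Delta$.

The triples with $t$ odd are also disjoint. Start again from the intermediate mixture, lower $a_t$ by $\Delta$ at each odd $t$, and use $\pi_{-\varepsilon_0}$. The result is a prior $\Pi_0$ with $a\equiv a^0$.

Both priors are supported on $\mathcal P_2$, and their marginal laws differ by at most $C_JT\delta^{J+1}$. Choose $J$ with $(J+1)\min(\iota_1,\iota_3)>q+1$. The theorem follows with $c=\varepsilon_0c_0^2$. \qed

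\end{document}
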